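\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Convergence Proof for Byzantine-Resilient \\ Distributed Optimization of Multi-Dimensional Functions
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In resilient distributed optimization, networked agents try to minimize the average of their cost functions while some unknown (Byzantine) agents send them arbitrary data. For multi-dimensional convex costs, Kuwaranancharoen, Xin and Sundaram proved that their Distance-MinMax Filtering Dynamics drives all regular agents to an explicit ball around a common auxiliary point. Their proof divides the space into three regions and analyzes the subgradient step by trigonometry. In this paper, we give a short, self-contained proof with the same radius. It has two ingredients: (1) a linear lower bound on the inner product of a subgradient with the displacement from the auxiliary point, obtained by exchanging the lengths of two vectors, and (2) a single scalar recursion. The same bound shows that the ball contains every global minimizer.
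\end{abstract}

\section{Introduction}
In distributed optimization, each agent in a network knows one cost function, and the agents exchange messages in order to minimize the average cost. Subgradient steps combined with local averaging achieve this when all agents cooperate \cite{nedic}. If some agents are \emph{Byzantine}, and may send whatever they like, exact minimization cannot be guaranteed \cite{sg,su}. The goal is then to confine the other agents to a region that contains the minimizer. For functions of one variable, this can be done by discarding extreme values \cite{sg}.

Kuwaranancharoen, Xin and Sundaram \cite{kxs} obtained such a guarantee in every dimension, by having each agent also discard the vectors farthest from a common auxiliary point. Their main result \cite[Theorem~2]{kxs} bounds the asymptotic distance of the regular states from that point by an explicit radius $R^*$. After two preliminary propositions, its proof takes four steps and five lemmas. The sequel \cite{kxs2} computes the auxiliary point during the iteration, at the price of a more involved analysis. The framework of \cite{ks} gives geometric rates for a class of such algorithms. However, it requires strongly convex costs, and these never have the bounded subgradients assumed in \cite{kxs}. We know of no earlier simplification of the proof in \cite{kxs}.

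In this paper, we prove that theorem at full strength, replacing the five lemmas by one inequality (Proposition~\ref{prop: key}) and one recursion. The inequality comes from the identity $\|au-bw\| = \|bu-aw\|$ for unit vectors $u$ and $w$, which is familiar from Ficken's characterization of inner product spaces \cite{ficken}. The recursion follows the classical treatment of the subgradient method with diminishing steps \cite[Chapter~2]{shor}. From \cite{kxs} we keep the two preliminary propositions, which we reprove in a few lines each, and the idea of tracking the regular state farthest from the auxiliary point.\footnote{In a similar spirit, \cite{zgh} replaces geometric arguments by inner product inequalities in the static problem of locating the minimizer of a sum of convex functions.}

\section{Notation and Terminology}
\subsection{General Notation}
We write $\langle \cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb{R}^d$, and $\mathcal{B}(x,r)$ for the closed ball of radius $r$ around $x$. For a convex $f:\mathbb{R}^d\to\mathbb{R}$, the subdifferential $\partial f(x)$ is the (non-empty) set of vectors $g$ such that $f(y)\ge f(x)+\langle g,y-x\rangle$ for all $y$.

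\subsection{Network and Adversarial Behavior}
The agents are the nodes $v_1,\dots,v_N$ of a directed graph, and $\mathcal{N}_i^-$ is the set of nodes that send messages to $v_i$. The nodes are split into a non-empty set $\mathcal{R}$ of \emph{regular} nodes, which follow the algorithm, and a set $\mathcal{A}$ of \emph{Byzantine} nodes. At each time-step, a Byzantine node may choose any vector for each of its recipients.

\begin{definition}[$F$-local model \cite{leblanc}]
The set $\mathcal{A}$ is $F$-local if $\mathcal{N}_i^-$ contains at most $F$ Byzantine nodes whenever $v_i\in\mathcal{R}$.
\end{definition}

\section{Problem Formulation}
Each regular node $v_i$ holds a cost $f_i:\mathbb{R}^d\to\mathbb{R}$. Together, the regular nodes seek an approximate solution of
\begin{equation}
 \min_{x\in\mathbb{R}^d}\ \frac{1}{|\mathcal{R}|}\sum_{v_i\in\mathcal{R}} f_i(x). \label{eq: problem}
\end{equation}

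\begin{assumption} \label{ass: convex}
Each $f_i$, $v_i\in\mathcal{R}$, is convex and has a non-empty, bounded set of minimizers.
\end{assumption}

\section{The Resilient Distributed Optimization Algorithm}
Algorithm~\ref{alg} restates the method of \cite{kxs}.

\begin{algorithm}
\caption{Distance-MinMax Filtering Dynamics \cite{kxs}} \label{alg}
\begin{algorithmic}[1]
\State Each $v_i\in\mathcal{R}$ finds a minimizer $x_i^*$ of $f_i$ and starts from $x_i[0]=x_i^*$.
\State The regular nodes agree on an auxiliary point $\hat{x}\in\mathbb{R}^d$. \label{ln: aux}
\For{$k=0,1,2,\dots$ and each $v_i\in\mathcal{R}$ in parallel}
\State Send $x_i[k]$, and receive one vector from each node of $\mathcal{N}_i^-$.
\State Discard the $F$ received vectors farthest from $\hat{x}$. \label{ln: dist}
\State Of the other received vectors, discard those among the $F$ highest or $F$ lowest in some coordinate. \label{ln: mm}
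\State Let $z_i[k]$ be the average of $x_i[k]$ and the vectors that remain.
\State Choose $g_i[k]\in\partial f_i(z_i[k])$ and update by \eqref{eq: update}.
\EndFor
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily, and a node with too few vectors to discard drops all the received ones. The update, with step-size $\eta[k]$, is
\begin{equation}
 x_i[k+1]=z_i[k]-\eta[k]\,g_i[k]. \label{eq: update}
\end{equation}
In \cite{kxs}, line~\ref{ln: aux} is a resilient consensus protocol \cite{leblanc} started from the points $x_i^*$. Everything below holds for an arbitrary common point $\hat{x}$.

\section{Assumptions and Main Results}
We use three further assumptions.

\begin{assumption} \label{ass: grad}
All subgradients of the functions $f_i$, $v_i\in\mathcal{R}$, have norm at most some constant $L>0$.
\end{assumption}

\begin{assumption} \label{ass: step}
The step-sizes are positive, $\eta[k]\to0$, and $\sum_k\eta[k]=\infty$.
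\end{assumption}

\begin{assumption} \label{ass: local}
The set $\mathcal{A}$ is $F$-local.
\end{assumption}

Assumptions~\ref{ass: convex}--\ref{ass: local} are in force from now on. They follow from Assumptions~1--4 of \cite{kxs}, which also require decreasing step-sizes and a $((2d+1)F+1)$-robust graph. Robustness serves there to compute $\hat{x}$ and to prove a separate consensus theorem; it plays no part in the bound on the radius.

\subsection{The Convergence Region}
We measure progress by
\[
 \rho[k]\triangleq\max_{v_i\in\mathcal{R}}\|x_i[k]-\hat{x}\|.
\]
The network and the adversaries enter only through the following form of \cite[Proposition~1]{kxs}.

\begin{proposition} \label{prop: filter}
For all $k$ and $v_i\in\mathcal{R}$, we have $\|z_i[k]-\hat{x}\|\le\rho[k]$.
\end{proposition}

\begin{proof}
A received vector outside $\mathcal{B}(\hat{x},\rho[k])$ must come from a Byzantine node. So $v_i$ receives at most $F$ such vectors, and line~\ref{ln: dist} discards them all. Hence $z_i[k]$ is an average of points of this ball.
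\end{proof}

Next, we recall the radius of \cite{kxs}. For $v_i\in\mathcal{R}$ and $\epsilon>0$, let
\[
 \mathcal{C}_i(\epsilon)\triangleq\{x: f_i(x)\le f_i(x_i^*)+\epsilon\}.
\]
If one non-empty sublevel set of a finite convex function on $\mathbb{R}^d$ is bounded, then all its sublevel sets are bounded \cite[Corollary~8.7.1]{rock}. We may therefore fix $\delta_i(\epsilon)\in(0,\infty)$ with $\mathcal{C}_i(\epsilon)\subseteq\mathcal{B}(x_i^*,\delta_i(\epsilon))$. The next estimate appears in the proof of \cite[Proposition~2]{kxs}.

\begin{proposition} \label{prop: growth}
If $x\notin\mathcal{C}_i(\epsilon)$ and $g\in\partial f_i(x)$, then
\[
 \langle g,x-x_i^*\rangle\ge\frac{\epsilon}{\delta_i(\epsilon)}\,\|x-x_i^*\|.
\]
In particular, $\|g\|\ge\epsilon/\delta_i(\epsilon)$.
\end{proposition}

\begin{proof}
Let $t=\epsilon/(f_i(x)-f_i(x_i^*))\in(0,1)$. By convexity, $x_i^*+t(x-x_i^*)\in\mathcal{C}_i(\epsilon)$, so $t\|x-x_i^*\|\le\delta_i(\epsilon)$. Thus
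\[
 \langle g,x-x_i^*\rangle\ge f_i(x)-f_i(x_i^*)=\frac{\epsilon}{t}\ge\frac{\epsilon}{\delta_i(\epsilon)}\,\|x-x_i^*\|.
\]
The bound on $\|g\|$ follows by Cauchy--Schwarz.
\end{proof}

Let $\theta_i(\epsilon)\in[0,\frac{\pi}{2})$ be any bound on the angle between $g$ and $x-x_i^*$ outside $\mathcal{C}_i(\epsilon)$. That is,
\begin{equation}
 \langle g,x-x_i^*\rangle\ge\|g\|\,\|x-x_i^*\|\cos\theta_i(\epsilon) \label{eq: angle}
\end{equation}
for all $x\notin\mathcal{C}_i(\epsilon)$ and $g\in\partial f_i(x)$. By Proposition~\ref{prop: growth} and Assumption~\ref{ass: grad}, the value $\arccos\big(\epsilon/(L\delta_i(\epsilon))\big)$ used in \cite{kxs} is one valid choice. With $\tilde{R}_i\triangleq\|x_i^*-\hat{x}\|$, set
\begin{align*}
 r(\epsilon)&\triangleq\max_{v_i\in\mathcal{R}}\max\big\{\tilde{R}_i\sec\theta_i(\epsilon),\ \tilde{R}_i+\delta_i(\epsilon)\big\},\\
 R^*&\triangleq\inf_{\epsilon>0}r(\epsilon).
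\end{align*}

\subsection{Why Do the States Converge to This Region?}
The reason is that outside $\mathcal{B}(\hat{x},r(\epsilon))$, every subgradient points away from $\hat{x}$ by a definite margin.

\begin{proposition} \label{prop: key}
Fix $\epsilon>0$ and drop it from the notation $r,\delta_i,\theta_i$. Let $\mu\triangleq\min_{v_i\in\mathcal{R}}\frac{\epsilon\cos\theta_i}{2\delta_i}>0$. If $v_i\in\mathcal{R}$, $\|x-\hat{x}\|>r$ and $g\in\partial f_i(x)$, then
\[
 \langle g,x-\hat{x}\rangle\ge\mu\,\big(\|x-\hat{x}\|-r\big).
\]
\end{proposition}

\begin{proof}
Let $a=\|x-\hat{x}\|$ and $b=\|x-x_i^*\|$. Since $|a-b|\le\tilde{R}_i$ and $a>\tilde{R}_i+\delta_i$, we have $\delta_i<b\le2a$. In particular, $x\notin\mathcal{C}_i(\epsilon)$. Write $x-\hat{x}=au$ and $x-x_i^*=bw$ with unit vectors $u,w$. Exchanging the lengths of these two vectors preserves the distance between them:
\begin{equation}
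 \|bu-aw\|=\|au-bw\|=\tilde{R}_i, \label{eq: swap}
\end{equation}
because both norms have square $a^2+b^2-2ab\langle u,w\rangle$. Hence
\begin{align*}
 b\langle g,u\rangle
 &\ge a\langle g,w\rangle-\tilde{R}_i\|g\| && \text{by \eqref{eq: swap}}\\
 &\ge \|g\|\,(a\cos\theta_i-\tilde{R}_i) && \text{by \eqref{eq: angle}}\\
 &\ge \|g\|\,(a-r)\cos\theta_i && \text{as } \tilde{R}_i\le r\cos\theta_i\\
 &\ge 2\mu\,(a-r) && \text{by Proposition~\ref{prop: growth}.}
\end{align*}
Multiplying by $a/b\ge\frac12$ gives the claim.
\end{proof}

We can now prove \cite[Theorem~2]{kxs}.

\begin{theorem}[Convergence] \label{thm: main}
Under Assumptions~\ref{ass: convex}--\ref{ass: local}, and whatever the Byzantine nodes send, the states of Algorithm~\ref{alg} satisfy
\[
 \limsup_{k\to\infty}\|x_i[k]-\hat{x}\|\le R^*\quad\text{for all } v_i\in\mathcal{R}.
\]
\end{theorem}

\begin{proof}
Fix $\epsilon,\xi>0$, and take $r$ and $\mu$ as in Proposition~\ref{prop: key}. Choose $k_0$ so that $\eta[k]L\le\xi$ and $\eta[k]L^2\le\mu\xi$ for all $k\ge k_0$. Let $k\ge k_0$ and $v_i\in\mathcal{R}$, and write $z,g,\eta$ for $z_i[k],g_i[k],\eta[k]$.

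If $\|z-\hat{x}\|\le r+\xi$, then $\|x_i[k+1]-\hat{x}\|\le r+2\xi$ by \eqref{eq: update}. Otherwise, Propositions~\ref{prop: filter} and~\ref{prop: key} give
\begin{align*}
 \|x_i[k+1]-\hat{x}\|^2
 &=\|z-\hat{x}\|^2-2\eta\langle g,z-\hat{x}\rangle+\eta^2\|g\|^2\\
 &\le\rho[k]^2-2\mu\xi\eta+\eta^2L^2\\
 &\le\rho[k]^2-\mu\xi\eta.
\end{align*}
Taking the maximum over $v_i\in\mathcal{R}$,
\begin{equation}
 \rho[k+1]^2\le\max\big\{(r+2\xi)^2,\ \rho[k]^2-\mu\xi\,\eta[k]\big\}. \label{eq: rec}
\end{equation}
By induction, for all $k\ge k_0$,
\[
 \rho[k]^2\le\max\Big\{(r+2\xi)^2,\ \rho[k_0]^2-\mu\xi\sum_{l=k_0}^{k-1}\eta[l]\Big\}.
\]
The sum diverges, so $\rho[k]\le r(\epsilon)+2\xi$ for all large $k$. As $\epsilon$ and $\xi$ were arbitrary, $\limsup_k\rho[k]\le R^*$.
\end{proof}

\begin{remark}
Two changes account for the shortening. First, identity \eqref{eq: swap} replaces the tangent construction, the triangle inequality for angles and the trigonometric computation of \cite[Lemmas~2 and~4]{kxs}. Second, \cite{kxs} makes its first case distinction at radius $\max_i(\tilde{R}_i+\delta_i)$. This leaves a middle shell on which descent is not guaranteed, and which is handled by a second derivative and two quadratic inequalities \cite[Lemma~5]{kxs}. Splitting at $r+\xi$ leaves no such shell. The recursion \eqref{eq: rec} then shows at once that the states enter the enlarged ball and that they stay in it.
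\end{remark}

Proposition~\ref{prop: key} also yields \cite[Proposition~3]{kxs}, which relates the region to the optimization problem.

\begin{corollary}
Every solution of \eqref{eq: problem} lies in $\mathcal{B}(\hat{x},R^*)$.
\end{corollary}

\begin{proof}
Suppose $\|x-\hat{x}\|>R^*$. Choose $\epsilon>0$ and $t\in(0,1)$ so that $y=\hat{x}+t(x-\hat{x})$ satisfies $\|y-\hat{x}\|>r(\epsilon)$. For every $v_i\in\mathcal{R}$ and $g\in\partial f_i(y)$, Proposition~\ref{prop: key} gives
\[
 f_i(x)-f_i(y)\ge\langle g,x-y\rangle=\tfrac{1-t}{t}\langle g,y-\hat{x}\rangle>0.
\]
So $x$ does not solve \eqref{eq: problem}.
\end{proof}

\section{Conclusion and Future Work}
We derived the convergence theorem of \cite{kxs}, with its original radius, from one inner product inequality and one scalar recursion. The proof applies from any initial states and to any aggregation rule that satisfies Proposition~\ref{prop: filter}, which is a special case of the states contraction property of \cite{ks}. The Appendix shows that it also tolerates inexact auxiliary points. The argument draws no benefit from the coordinate filter in line~\ref{ln: mm}, and it would be interesting to know whether that filter can be used to obtain a smaller region.

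\section*{Appendix: Inexact Auxiliary Points}
This appendix is not needed for Theorem~\ref{thm: main}. Suppose that, as in \cite{kxs2}, node $v_i$ measures distances in line~\ref{ln: dist} from its own estimate $y_i[k]$ of $\hat{x}$. Let $e[k]\triangleq\max_{v_i\in\mathcal{R}}\|y_i[k]-\hat{x}\|$.

\begin{proposition}
If $e[k]/\eta[k]\to0$, then the conclusion of Theorem~\ref{thm: main} still holds.
\end{proposition}

\begin{proof}
All regular states lie in $\mathcal{B}(y_i[k],\rho[k]+e[k])$. By the proof of Proposition~\ref{prop: filter}, so does $z_i[k]$. Thus $a\triangleq\|z_i[k]-\hat{x}\|\le\rho[k]+2e[k]$.

Keep the notation of the proof of Theorem~\ref{thm: main}, let $k\ge k_0$, and put $a'=\|x_i[k+1]-\hat{x}\|$. If $a\le r+\xi$, then $a'\le r+2\xi$ as before. Otherwise, Proposition~\ref{prop: key} gives
\[
 a^2-(a')^2\ge2\eta\mu(a-r)-\eta\mu\xi\ge\eta\mu(a-r)>0.
\]
Dividing by $a+a'\le2a$, we get
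\[
 a-a'\ge\frac{\eta\mu}{2}\Big(1-\frac ra\Big)\ge2c\eta,
 \qquad c\triangleq\frac{\mu\xi}{4(r+\xi)}.
\]
For all large $k$ we have $2e[k]\le c\eta[k]$, and therefore
\[
 \rho[k+1]\le\max\{r+2\xi,\ \rho[k]-c\eta[k]\}.
\]
The conclusion follows from this recursion as it did from \eqref{eq: rec}.
\end{proof}

The hypothesis holds, for example, if the estimates converge geometrically and $\eta[k]=c_1/(k+c_2)$ with $c_1,c_2>0$, which is the step-size rule of \cite{kxs2}.

\end{document}
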